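# The Landing Footprint of a Rocket With Angle of Attack Constraint and Unrestricted Thrust

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An angle of attack (AOA) limit keeps the thrust of a landing rocket inside a cone about the negative velocity. This paper asks which landing sites the limit alone leaves reachable. For a point mass in uniform gravity and still air, and for every limit $\eta\in(0,\pi/2)$, we give a closed-form convex set in three dimensions that contains all reachable sites, whatever the thrust bounds, fuel and drag. Without drag, and with unrestricted thrust magnitude and fuel, this set is the convex hull of the closed reachable set. The two sets are equal if and only if the initial velocity is zero or makes an angle of at least $(\pi-\eta)/2$ with the downward vertical. For steeper descents, they differ only inside an explicit bounded elliptic cone with its vertex at the initial position. Consequently, above an explicit altitude the closed footprint of this ideal vehicle is convex, and its extent in each direction is the minimum of an elementary function of one variable. In the example of Xie et al., that altitude is below one millimeter.

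**INDEX TERMS** Angle of attack constraint, landing footprint, reachable set, powered landing.

## I. INTRODUCTION

A powered landing planner needs a reachable target. When the pointing limit refers to a fixed axis, landing problems can be convexified [2], [3], and the structure of their optimal controls is known [4]. An AOA limit refers instead to the velocity. Liu [5] treated the AOA as a control in the velocity frame. Xie et al. [1] wrote the limit in the landing site frame, where it is neither convex nor concave, and replaced it by a convex subset near a reference trajectory. If such a local method fails, it does not reveal whether the cause is the initial guess, the engine, or the AOA limit itself.

Reachable and controllable sets for landing are usually computed numerically for a given vehicle, both for convex models [6], [7] and for aerodynamically controlled boosters [8]. Closed forms are available for the planar gravity turn, which has zero AOA [9]. The closest analytical work concerns gliding, because a force within an angle $\eta$ of the negative velocity acts like lift and drag with ratio at most $\tan\eta$. Eggers, Allen and Neice [10] obtained the ranges of prescribed planar glide and skip trajectories, and the exponential loss of speed in a fast turn. The same force law appears in the planar brachistochrone with Coulomb friction [11]. Glider footprints have been found with steady flight models [12], [13]. We know of no earlier exact result for the three-dimensional dynamics with all steering histories allowed.

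This paper supplies such a result for unrestricted thrust. We construct a two-parameter family of functions of position and velocity that cannot increase under the AOA limit. Each is a quadratic form, taken from the extremal case of Wielandt's inequality [14], joined to the exponential turning law. For each interior member of the family, a feedback law conserves it until the vehicle stops. The resulting bounds are therefore sharp, also for landings that leave the vertical plane of the initial velocity. We then determine exactly when the closed reachable set is convex, and confine any nonconvexity to an explicit region.

Sec. II defines the landing set. Sec. III derives the bound and the extremal landings. Sec. IV contains the main result, Proposition 4, and its consequences. Sec. V evaluates an example, and Sec. VI concludes.

## II. LANDING SET PROBLEM DESCRIPTION

The constraints of problem **P1** in [1] are

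$$\dot r=v,\qquad \dot v=\frac{T+R}{m}+g,\qquad \dot m=-\frac{|T|}{I_{sp}g_0},\tag{1}$$

$$T_{\min}\le|T|\le T_{\max},\qquad m(t_f)\ge m_{dry},\qquad r(t_f)=v(t_f)=0,\tag{2}$$

$$v\cdot T+|v||T|\cos\eta\le0.\tag{3}$$

Here $r,v,m,T$ are position, velocity, mass and thrust. The drag is $R=-c|v|v$ with $c\ge0$, and $g=-g_0k$, where $k$ is the upward unit vector. The initial state is given and $t_f$ is free. Controls are measurable, so the value of $T(t_f)$ prescribed in [1] plays no role. As in [1], there is no ground constraint. We choose units with $g_0=1$, except in (15) and (16).

Fix $0<\eta<\pi/2$ and define

$$\mu=\cot\eta,\qquad \beta=(\pi-\eta)/2.$$

For $v\ne0$, write $s=|v|$ and $e=v/s$, and let $\perp$ denote the component orthogonal to $e$. Eq. (3) says that $T\cdot e+\mu|T_\perp|\le0$. Drag is opposite to $e$, so $a=(T+R)/m$ satisfies

$$\dot v=a-k,\qquad a\cdot e+\mu|a_\perp|\le0\quad\text{whenever }v\ne0.\tag{4}$$

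A *landing* from $v_0$ is an absolutely continuous function $v$ that satisfies (4) almost everywhere, with $v(0)=v_0$ and $v(t_f)=0$. Its *displacement* is $d=\int_0^{t_f}v\,dt$. Every feasible trajectory of **P1** gives a landing with $d=-r(0)$. Conversely, a drag-free rocket with unrestricted thrust magnitude and fuel can fly every landing.

A landing is *strict* if $a$ is bounded, $v\ne0$ almost everywhere, and $a\cdot e+\mu|a_\perp|\le-\varepsilon$ for some constant $\varepsilon>0$.

The *landing set* $\mathcal L(v_0)$ is the closure of the set of displacements of all landings from $v_0$. Let $\mathcal S(v_0)\subset\mathcal L(v_0)$ be the corresponding closure for strict landings. The *footprint* at altitude $h>0$ is the set of horizontal vectors $y$ with $y-hk\in\mathcal L(v_0)$.

## III. CONVEX BOUND AND EXTREMAL LANDINGS

### A. A FAMILY OF NONINCREASING FUNCTIONS

#### 1) THE CONVEX BOUND

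Define

$$f(\chi)=\begin{cases}1+\cos\eta\cos2\chi,&0\le\chi\le\beta,\\ \sin^2\eta\,\exp(-2\mu(\chi-\beta)),&\beta\le\chi\le\pi.\end{cases}\tag{5}$$

This function is positive and $C^1$. On the first branch, $f'+2\mu f=2\mu(1+\cos(2\chi+\eta))$. Hence

$$-2\mu f\le f'\le0,\qquad\text{with } f'=-2\mu f\ \text{ exactly when }\chi\ge\beta.\tag{6}$$

Let $U$ be the cap of unit vectors $u$ with $\zeta=\angle(u,k)\le\beta$. For $u\in U$, define

$$Q_u=(1-\cos\eta)I+2\cos\eta\,uu^T,\qquad \lambda_u=Q_uk,\qquad \phi_u(v)=\tfrac12|v|^2f(\angle(v,u)),\tag{7}$$

with $\phi_u(0)=0$. The eigenvalues of $Q_u$ are $2\sin^2\beta$ along $u$ and $2\cos^2\beta$ across $u$. Moreover, $\phi_u(v)=\frac12v^TQ_uv$ when $\angle(v,u)\le\beta$. Define the closed convex set

$$\mathcal C(v_0)=\{d:\ \lambda_u\cdot d\le\phi_u(v_0)\ \text{ for all }u\in U\}.\tag{8}$$

Proposition 1 shows that no rocket can land outside this set.

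**Proposition 1:** There is a continuous function $\kappa$, zero on $[0,\beta]$ and positive on $(\beta,\pi]$, such that for every $u\in U$ and every solution of (4), the function $W_u=\lambda_u\cdot r+\phi_u(v)$ satisfies

$$\dot W_u\le-\kappa(\angle(v,u))\,|v|\quad\text{almost everywhere.}\tag{9}$$

The right side is read as zero at $v=0$. In particular, $\mathcal L(v_0)\subset\mathcal C(v_0)$.

**Proof:** The function $\phi_u$ is locally Lipschitz, so $W_u$ is absolutely continuous. Also $\dot W_u=0$ almost everywhere on $\{v=0\}$. For $v\ne0$, put $\chi=\angle(v,u)$ and write

$$e=\cos\chi\,u+\sin\chi\,w,\qquad n=\sin\chi\,u-\cos\chi\,w,\tag{10}$$

where $w$ is a unit vector orthogonal to $u$. Thus $n$ is orthogonal to $e$ and points toward $u$. For $\chi<\pi$, the gradient of $\phi_u$ is

$$G=s\left(fe-\tfrac12f'n\right).$$

At almost every time with $\chi=\pi$, the vector $\dot v$ is parallel to $v$. Therefore $\frac{d}{dt}\phi_u(v)=G\cdot\dot v$ also holds there, for any choice of $w$. It follows that

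$$\dot W_u=k\cdot(Q_uv-G)+G\cdot a.\tag{11}$$

By (6) and (4), $G\cdot a\le sf\,(a\cdot e+\mu|a_\perp|)\le0$. If $\chi\le\beta$, then $G=Q_uv$, and (9) follows.

Suppose $\chi>\beta$, and put $x=\chi-\beta$ and $F=\exp(-2\mu x)$. Then

$$Q_uv-G=sq,\qquad q=Q_ue-F\sin^2\eta\,(e+\mu n).$$

Let $b_\pm=\cos\beta\,u\pm\sin\beta\,w$. Since $\sin2\beta=\sin\eta$,

$$b_\pm\cdot Q_ue=\sin\eta\,\sin(\beta\pm\chi),\qquad b_\pm\cdot(e+\mu n)=\frac{\sin(\chi\mp\beta+\eta)}{\sin\eta}.$$

Using $2\beta+\eta=\pi$, we obtain

$$\begin{aligned}b_-\cdot q&=-\sin\eta\,(1-F)\sin x,\\ b_+\cdot q&=\sin\eta\,[\sin(\eta-x)-F\sin(\eta+x)]\\&=\sin^2\eta\,(1+F)\,[\tanh(\mu x)\cos x-\mu\sin x].\end{aligned}$$

Both expressions are negative for $0<x<\pi$. For the second, use $\tanh(\mu x)<\mu x<\mu\tan x$ when $x<\pi/2$, and $\cos x\le0$ otherwise.

Because $\angle(k,u)\le\beta$, the projection of $k$ onto the plane of $u$ and $w$ is $c_+b_++c_-b_-$ with $c_\pm\ge0$. Furthermore, $c_++c_-=\cos\zeta/\cos\beta\ge1$. The vector $q$ lies in this plane, so

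$$k\cdot q\le\max(b_+\cdot q,\ b_-\cdot q)=:-\kappa(\chi).$$

This proves (9). Integration along a landing gives $\lambda_u\cdot d\le\phi_u(v_0)$. ∎

#### 2) ORIGIN OF THE QUADRATIC BRANCH

Wielandt's inequality [14, Sec. 7.4] states that a positive definite matrix with condition number $K$ turns no vector by more than $\arcsin((K-1)/(K+1))$. For $Q_u$, this angle is $\pi/2-\eta$, and it is attained when $\angle(v,u)=\beta$. Hence $a\cdot Q_uv\le0$ for every admissible $a$, and $\lambda_u\cdot r+\frac12v^TQ_uv$ is an anisotropic energy that cannot increase. The exponential branch of (5) lowers this energy in directions where it is not sharp.

### B. CONSTRUCTION OF LANDINGS

#### 1) ELEMENTARY MANEUVERS

Let $\mathcal K$ be the closed circular cone of half-angle $\eta$ about $-k$.

**Proposition 2:** The following statements hold.

(a) $\mathcal S(\rho v)=\rho^2\mathcal S(v)$ for $\rho>0$.

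(b) $\mathcal S(v_1)\subset\mathcal S(v_0)$ if $v_1=0$ or $0<|v_1|\le|v_0|\exp(-\mu\angle(v_0,v_1))$.

(c) $\mathcal K\subset\mathcal S(v)$, and $t\,\mathcal S(v)\subset\mathcal S(v)$ for $0\le t\le1$.

(d) Every interior point of $\mathcal S(v)$ is the displacement of a strict landing from $v$.

**Proof:** For (a), replace $v(t)$ by $\rho v(t/\rho)$. This preserves the values of $a$ and multiplies the displacement by $\rho^2$.

For (b), first assume $v_1\neq0$ and strict inequality. Put $\rho=|v_1|/|v_0|$ and $\delta=\angle(v_0,v_1)$. Let $e(\tau)$, $0\le\tau\le1$, traverse a shortest great-circle arc between the two directions at constant speed. The curve $\gamma(\tau)=|v_0|\rho^\tau e(\tau)$ satisfies

$$\gamma'\cdot e+\mu|\gamma'_\perp|=|\gamma|(\ln\rho+\mu\delta)<0.$$

For small $\epsilon$, the motion $v(t)=\gamma(t/\epsilon)$ therefore satisfies (4) with a positive margin, and its displacement is $O(\epsilon)$. Placing it before a strict landing from $v_1$ and letting $\epsilon\to0$ proves the inclusion. The equality case follows from (a) and closedness. For $v_1=0\neq v_0$, use $\gamma(\tau)=(1-\tau)v_0$.

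For (c), fix a direction $e$ at an angle $\theta<\eta$ from $-k$, and let $v=s(t)e$. Then

$$a\cdot e+\mu|a_\perp|=\dot s-\sin(\eta-\theta)/\sin\eta.$$

Accelerating slowly from rest and then braking gives a strict landing of any length in this direction. Hence $\mathcal K\subset\mathcal S(0)\subset\mathcal S(v)$. The second assertion follows from (a) and (b).

For (d), let $d$ be an interior point. Then $d+\epsilon k\in\mathcal S(v)$ for small $\epsilon>0$. Some strict landing therefore has a displacement $d'$ with $d-d'\in\operatorname{int}\mathcal K$. Append the straight descent from (c). ∎

#### 2) THE EXTREMAL STEERING RULE

Proposition 3 shows that the bounds in (8) are sharp.

**Proposition 3:** If $u\in U$ and $\zeta<\beta$, then $\mathcal S(v_0)$ contains a point $d$ with $\lambda_u\cdot d=\phi_u(v_0)$.

**Proof:** The case $v_0=0$ is immediate. Let $\mathcal N$ be the closed cone of half-angle $\beta$ about $u$.

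*Turn.* Suppose $\chi=\angle(v_0,u)>\beta$. Rotate $v_0$ toward $u$ until it lies on $\partial\mathcal N$, and multiply it by $\exp(-\mu(\chi-\beta))$. The resulting $v_1$ satisfies $\phi_u(v_1)=\phi_u(v_0)$, and $\mathcal S(v_1)\subset\mathcal S(v_0)$ by Proposition 2(b). We may therefore assume $v_0\in\mathcal N$. Fix $0\le\varepsilon\le1$.

*Coast.* While $v$ is in the interior of $\mathcal N$, set $a=-\varepsilon e$. Then $u\cdot\dot v\le-\cos\zeta<0$. Thus $v$ reaches $\partial\mathcal N$, possibly at its vertex, within time $|v_0|/\cos\zeta$.

*Glide.* On $\partial\mathcal N\setminus\{0\}$, use the frame (10) and set

$$a=(k\cdot n)(n-\mu e)-\varepsilon e.\tag{12}$$

Then $\dot v\cdot n=0$, so $v$ stays on $\partial\mathcal N$. Since $|k\cdot w|\le\sin\zeta$,

$$k\cdot n=\sin\beta\cos\zeta-\cos\beta\,(k\cdot w)\ge\sin(\beta-\zeta)>0.$$

Hence $a\cdot e+\mu|a_\perp|=-\varepsilon$. At $\chi=\beta$, we have $e+\mu n=(\sin\beta\,u+\cos\beta\,w)/\sin\eta$, which gives

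$$\dot s=-\frac{\sin\beta\cos\zeta+\cos\beta\,(k\cdot w)}{\sin\eta}-\varepsilon\le-\frac{\sin(\beta-\zeta)}{\sin\eta}.\tag{13}$$

The vehicle therefore stops in finite time.

This defines a landing, which is strict for $\varepsilon>0$. Its duration and speed are bounded uniformly in $\varepsilon$. On both arcs, (11) gives $\dot W_u=-\varepsilon sf$. Its displacement $d_\varepsilon$ thus satisfies $\lambda_u\cdot d_\varepsilon=\phi_u(v_0)-O(\varepsilon)$, with exact equality for $\varepsilon=0$. Any limit point of $d_\varepsilon$ as $\varepsilon\downarrow0$ has the required properties. ∎

In the limit $\varepsilon=0$, the rule is simple. Whenever the engine is on, the thrust is at the AOA limit and is tilted toward the fixed direction $u$. During the glide, the path keeps the constant angle $\beta$ with $u$ and is generally not planar. Only the turn requires unbounded thrust, since (12) gives $|a|\le1/\sin\eta$.

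## IV. THE EXACT LANDING SET

For $v_0\ne0$, let $\theta_0=\angle(v_0,-k)$. If $\theta_0<\beta$, then $u_*=-v_0/|v_0|$ is an interior point of $U$. In that case, define

$$\mathcal E=\{d\in\mathcal C(v_0):\lambda_{u_*}\cdot d=\phi_{u_*}(v_0)\},\qquad \Delta=\operatorname{conv}(\{0\}\cup\mathcal E).\tag{14}$$

Proposition 4 is the main result.

**Proposition 4:** Let $0<\eta<\pi/2$.

(a) If $v_0=0$ or $\theta_0\ge\beta$, then $\mathcal S(v_0)=\mathcal L(v_0)=\mathcal C(v_0)$.

(b) If $\theta_0<\beta$, then $\mathcal E$ is a filled ellipse. The set $\mathcal L(v_0)$ contains its boundary curve and no point of its relative interior, so $\mathcal L(v_0)$ is not convex. Moreover,
$$\mathcal C(v_0)\setminus\Delta\subset\mathcal S(v_0)\subset\mathcal L(v_0)\subset\mathcal C(v_0).$$

(c) In all cases, $\mathcal C(v_0)$ is the convex hull of $\mathcal L(v_0)$.

**Proof:** See Appendix A.

To describe the footprint, set $h_*=0$ in case (a). In case (b), set

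$$h_*=\frac{|v_0|^2}{2g_0}\exp(-\mu(\pi+\eta))\,\frac{\sin\eta\,\max\{0,\sin(\theta_0-\eta/2)\}}{\sin(\beta-\theta_0)}.\tag{15}$$

For a horizontal unit vector $\xi$ and an altitude $h>0$, define

$$\varrho(\xi)=\min_{0<\zeta\le\beta}\frac{h\,f(\zeta)+\dfrac{|v_0|^2}{2g_0}\,f\big(\angle(v_0,\ \cos\zeta\,k+\sin\zeta\,\xi)\big)}{\cos\eta\,\sin2\zeta}.\tag{16}$$

**Proposition 5:** If $h>h_*$, the footprint at altitude $h$ is the compact convex set

$$\{y:\ \xi\cdot y\le\varrho(\xi)\ \text{ for all horizontal unit vectors }\xi\}.\tag{17}$$

The maximum of $\xi\cdot y$ on this set is $\varrho(\xi)$. Each of its interior points is reached by a strict landing.

**Proof:** See Appendix B.

For $v_0=0$, the footprint is the disc of radius $h\tan\eta$. Proposition 6 shows that a positive minimum thrust and a positive drag coefficient, if small enough, do not change the answer at interior points.

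**Proposition 6:** Fix $m_0=m(0)$ and $I_{sp}$. Let $h>h_*$, let $y$ be an interior point of (17), and put $r(0)=hk-y$. Then **P1** is feasible whenever $c$, $T_{\min}$ and $m_{dry}$ are below, and $T_{\max}$ is above, suitable positive thresholds. If $y$ is outside (17), then **P1** is infeasible for all values of these parameters.

**Proof:** The last assertion follows from Proposition 1. For the first, take a strict landing with margin $\varepsilon$, duration $t_f$, $|a|\le A$ and $|v|\le\bar s$. Put

$$m_1=m_0\exp\big(-(A+\varepsilon)t_f/(I_{sp}g_0)\big),$$

and suppose $c\bar s^2\le m_1\varepsilon/2$. Set $T=ma-R$, with $m$ determined by (1).

As long as $m\ge m_1$, the vector $T/m$ differs from $a$ by at most $\varepsilon/2$, in the direction $e$. Thus (3) holds and

$$m_1\varepsilon/2\le|T|\le m(A+\varepsilon/2).$$

The upper bound keeps $m$ above $m_1$ throughout the flight. It now suffices to have $m_{dry}\le m_1$, $T_{\min}\le m_1\varepsilon/2$ and $T_{\max}\ge m_0(A+\varepsilon)$. ∎

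## V. NUMERICAL EXAMPLE

The nominal case in [1] has $\eta=15^\circ$, $g_0=9.8$ m/s² and $h=3500$ m. The vehicle descends at 200 m/s and moves horizontally at 90 m/s, so $\theta_0\approx24.2^\circ$ and $\beta=82.5^\circ$.

The landing set is not convex in this case. However, (15) gives $h_*\approx0.7$ mm, so Proposition 5 applies. Table 1 lists values obtained by evaluating (16).

**TABLE 1.** Extent of the footprint.

| Direction $\xi$ | Minimizing $\zeta$ | $\varrho(\xi)$ |
|---|---|---|
| Along the horizontal velocity | $73.1^\circ$ | 1.58 km |
| Across it | $81.2^\circ$ | 1.02 km |
| Against it | $82.4^\circ$ | 0.94 km |

The target in [1] is 0.70 km ahead of the vehicle. A target 1.0 km behind it is unreachable with any engine and any amount of fuel.

The usual glide estimate of range, $(h+|v_0|^2/2g_0)\tan\eta$, gives 1.60 km in every direction. It therefore substantially overstates the lateral and backward reach. It is not an upper bound in general either. If the same initial speed were horizontal, coasting alone would cover 5.86 km.

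## VI. CONCLUSION

In uniform gravity and still air, an acute AOA limit confines every landing to the explicit convex set (8). For a drag-free vehicle with unrestricted thrust and fuel, this set equals the landing set unless the vehicle is descending within $(\pi-\eta)/2$ of the vertical. Even then, it gives the exact footprint at every altitude above $h_*$.

The shape of the landing set inside $\Delta$ is not fully determined here. For a vehicle with prescribed thrust bounds, fuel and drag, (8) is a necessary condition, and the actual footprint may be smaller.

## APPENDIX

### A. PROOF OF PROPOSITION 4

We omit the argument $v_0$ when no confusion can arise.

*Step 1: Coordinates.* Write $d=y+zk$ and $u=\cos\zeta\,k+\sin\zeta\,\xi$, where $y$ and $\xi$ are horizontal and $|\xi|=1$. Eq. (7) gives

$$\lambda_u=f(\zeta)(k+p),\qquad p=\nu(\zeta)\xi,\qquad \nu(\zeta)=\frac{\cos\eta\sin2\zeta}{f(\zeta)}.\tag{A1}$$

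We have $\nu(\beta)=\mu$ and

$$\nu'(\zeta)=\frac{2\cos\eta\,(\cos2\zeta+\cos\eta)}{f(\zeta)^2}.$$

This derivative is positive on $[0,\beta)$ and vanishes at $\beta$. Hence $u\mapsto p$ is a homeomorphism of $U$ onto the closed horizontal disc of radius $\mu$, and a diffeomorphism of the interiors. With $\psi=\phi_u(v_0)/f(\zeta)$,

$$\mathcal C=\{y+zk:\ z\le Z(y)\},\qquad Z(y)=\min_{u\in U}\,(\psi-p\cdot y).\tag{A2}$$

The function $Z$ is concave and Lipschitz, and $\partial\mathcal C$ is its graph. If $v_0=0$, then $Z(y)=-\mu|y|$. Thus $\mathcal C=\mathcal K\subset\mathcal S$, which settles this case.

Assume from now on that $v_0\ne0$. The function $\psi$ is $C^1$ except at $u_*=-v_0/|v_0|$, which belongs to $U$ exactly when $\theta_0\le\beta$. In Steps 2 and 3, assume $\theta_0\notin\{\beta,\pi\}$, and take $\mathcal E$ and $\Delta$ to be empty if $\theta_0>\beta$.

*Step 2: $\partial\mathcal C\setminus\mathcal E\subset\mathcal S$.* Take $d=y+Z(y)k\notin\mathcal E$, and let $u_0$ be a minimizer in (A2). Then $u_0\ne u_*$.

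Suppose first that $u_0$ is interior to $U$. Stationarity gives $y=\nabla_p\psi(u_0)$. The same equation holds for every point of $\mathcal C$ on the plane $\lambda_{u_0}\cdot d=\phi_{u_0}(v_0)$, so $d$ is the only such point. Propositions 1 and 3 now give $d\in\mathcal S$.

Suppose next that $u_0$ is on the rim $\zeta=\beta$. Minimality requires $\partial_\zeta(\psi-p\cdot y)\le0$. Since $\nu'(\beta)=0$, this means $\partial_\zeta\psi\le0$. On the other hand, with $\chi=\angle(v_0,u)$, (6) and $|\partial_\zeta\chi|\le1$ give

$$\partial_\zeta\ln\psi=\frac{f'(\chi)}{f(\chi)}\,\partial_\zeta\chi+2\mu\ge0.$$

The first term is read as zero when $\chi=0$. Equality forces $\partial_\zeta\chi=1$.

This is impossible when $\theta_0=0$, because then $\chi=\pi-\zeta$. Otherwise, it places $u_0$ in the vertical plane $\Pi$ containing $v_0$. The function $\psi$ is symmetric under reflection in $\Pi$, so its derivative along the rim vanishes at $u_0$. By minimality, the derivative of $p\cdot y$ along the rim also vanishes. Hence $y\in\Pi$.

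Rim minimizers therefore occur only for $y$ on one line. The set $\partial\mathcal C\setminus\mathcal E$ is relatively open in the graph of the continuous function $Z$, and $\mathcal S$ is closed. The inclusion follows by approximation.

*Step 3: $\mathcal C\setminus\Delta\subset\mathcal S$.* Let $d\in\mathcal C\setminus\Delta$. If $d\in\mathcal K$, use Proposition 2(c). Otherwise $z+\mu|y|>0$, so $\lambda_u\cdot d>0$ for some $u$ on the rim. There is then a largest $t\ge1$ with $td\in\mathcal C$.

The point $td$ lies on $\partial\mathcal C$. It is not in $\mathcal E$, because $d\notin\Delta$. Thus $td\in\mathcal S$ by Step 2, and $d\in\mathcal S$ by Proposition 2(c).

*Step 4: The angles $\theta_0=\beta$ and $\theta_0=\pi$.* Choose $v_\delta$ with $|v_\delta|=|v_0|$, at a small angle $\delta$ from $v_0$, whose angle from $-k$ lies in $(\beta,\pi)$. By (6), $\phi_u(v_\delta)\ge\exp(-2\mu\delta)\phi_u(v_0)$. Proposition 2 and Step 3 give

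$$\mathcal S(v_0)\supset\exp(-2\mu\delta)\,\mathcal C(v_\delta)\supset\exp(-4\mu\delta)\,\mathcal C(v_0).$$

Letting $\delta\to0$ completes the proof of (a).

*Step 5: The ellipse.* Let $\theta_0<\beta$, and abbreviate $\lambda_*=\lambda_{u_*}$ and $\phi_*=\phi_{u_*}(v_0)>0$. Let $D(d)$ be the spherical gradient of $u\mapsto\lambda_u\cdot d$ at $u_*$. The linear map $d\mapsto(\lambda_*\cdot d,\,D(d))$ is invertible by Step 1.

Near $u_*$, we have $\phi_u(v_0)=\phi_*\exp(2\mu\angle(u,u_*))$. Comparing first-order terms in (8) gives

$$\mathcal E\subset\{d:\ \lambda_*\cdot d=\phi_*,\ |D(d)|\le2\mu\phi_*\}.\tag{A3}$$

The right side is a filled ellipse.

We will use the following observation. Suppose that

$$\beta\le\angle(v_1,u_*)<\pi,\qquad \phi_{u_*}(v_1)=\phi_*,\qquad d\in\mathcal C(v_1),\qquad \lambda_*\cdot d=\phi_*.\tag{A4}$$

Then $u\mapsto\phi_u(v_1)-\lambda_u\cdot d$ is differentiable at $u_*$ and has an interior minimum there. By (6),

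$$D(d)=2\mu\phi_*w,\tag{A5}$$

where $w$ is the unit tangent at $u_*$ pointing toward $v_1$.

For any unit vector $w\perp u_*$, take

$$v_1=s_1(\cos\beta\,u_*+\sin\beta\,w),\qquad s_1=|v_0|\exp(-\mu(\pi-\beta)).\tag{A6}$$

Propositions 1–3 provide a point $d\in\mathcal S(v_1)\subset\mathcal S(v_0)$ satisfying (A4). By (A5), the whole boundary curve of the ellipse lies in $\mathcal S(v_0)$. Convexity of $\mathcal C$ then gives equality in (A3).

*Step 6: The relative interior of $\mathcal E$ is not reached.* Let $d\in\mathcal L\cap\mathcal E$. Choose landings $v_j(\cdot)$ with displacements $d_j\to d$. The total decrease of $W_{u_*}$ along the $j$th landing is

$$\epsilon_j=\phi_*-\lambda_*\cdot d_j\to0.$$

Fix $\chi_1\in(\beta,\pi)$. Let $t_j$ be the first time at which $v_j=0$ or $\angle(v_j,u_*)=\chi_1$. By (9), the path length up to $t_j$ is at most $\epsilon_j/\min_{[\chi_1,\pi]}\kappa$, which tends to zero. Since $W_{u_*}$ has decreased by at most $\epsilon_j$, it follows that $\phi_{u_*}(v_j(t_j))\to\phi_*>0$.

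Along a subsequence, $v_j(t_j)$ therefore converges to a nonzero vector $\bar v$ with $\angle(\bar v,u_*)=\chi_1$ and $\phi_{u_*}(\bar v)=\phi_*$. Apply Proposition 1 to the part of each landing after $t_j$, and pass to the limit. This gives $d\in\mathcal C(\bar v)$. Thus (A4) holds with $\bar v$ in place of $v_1$, and (A5) places $d$ on the boundary curve. This proves (b).

Finally, $0$ and the boundary curve of $\mathcal E$ belong to $\mathcal L$. Hence $\Delta\subset\operatorname{conv}\mathcal L$, and (c) follows from (a) and (b). ∎

### B. PROOF OF PROPOSITION 5

We first show that, when $\theta_0<\beta$, the least height in $\Delta$ is $-h_*$.

If $\theta_0=0$, the ellipse $\mathcal E$ is horizontal and has positive height, so the claim holds. Otherwise, $\mathcal E$ is symmetric about the vertical plane $\Pi$ containing $v_0$, and its plane is perpendicular to $\Pi$. Its extreme heights therefore occur at the two boundary points corresponding to $w\in\Pi$.

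For these two choices, start the glide (12) from (A6) with $\varepsilon=0$. The motion stays in $\Pi$ and has $\dot v\cdot n=0$, so it is straight. Its displacement satisfies (A4), and hence is the corresponding boundary point of $\mathcal E$.

The two glides make angles $\beta-\theta_0$ and $\beta+\theta_0$ with $k$. The first climbs. The second has $k\cdot w=-\sin\theta_0$, so by (13) its deceleration is $\sin(\beta-\theta_0)/\sin\eta$. It ends at height

$$\frac{s_1^2\sin\eta}{2\sin(\beta-\theta_0)}\cos(\beta+\theta_0).$$

Now $\cos(\beta+\theta_0)=-\sin(\theta_0-\eta/2)$ and $s_1^2=|v_0|^2\exp(-\mu(\pi+\eta))$. Including the vertex $0$ of $\Delta$ gives (15).

For $h>h_*$, the plane $z=-h$ therefore misses $\Delta$. By Proposition 4, the footprint is $\{y:Z(y)\ge-h\}$, which is (17) by (A1). It is closed and convex, and the inequalities with $\zeta=\beta$ show that it is bounded.

Since $Z$ is concave and $Z(0)\ge0>-h$, every interior point $y$ of the footprint satisfies $Z(y)>-h$. Thus $y-hk$ is interior to $\mathcal C\setminus\Delta$, and hence to $\mathcal S$. Proposition 2(d) supplies a strict landing.

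It remains to show that $\varrho(\xi)$ is attained. By Propositions 1 and 3,

$$\psi(p)=\max_{d\in\mathcal C}\,(k+p)\cdot d\qquad\text{for }|p|<\mu.$$

Hence $\psi$ is convex in $p$, and by continuity it is convex on the closed disc. The minimizers $p$ in (A2) therefore form a convex set, which is the negative of the superdifferential of $Z$ at $y$.

Let $y$ maximize $\xi\cdot y$ subject to $Z(y)\ge-h$. Slater's condition holds at $y=0$. The optimality conditions give $Z(y)=-h$ and a minimizer $p$ in (A2) that is a positive multiple of $\xi$. At the corresponding value of $\zeta$, the quotient in (16) equals $\xi\cdot y$. Together with (17), this gives $\xi\cdot y=\varrho(\xi)$. ∎
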